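# Learning from one's own inferences: without source labels, local plasticity can be guaranteed stable only on chordal networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of spiking neurons can learn probabilistic inference through local plasticity when each training example specifies every variable. Real experiences have gaps. A sampling network fills them with its own inferences, which then drive its plasticity. We determine when this loop can be made stable, assuming discrete variables, gaps that are independent of the values, and ergodic inference that runs to equilibrium.

We consider all rules in which a module sees only its own variable and its neighbors, cannot tell which neighbors were inferred, and learns correctly from complete examples of every distribution that factorizes over the wiring graph. Some such rule is locally stable in all environments with a sufficiently large fixed share of complete examples if and only if the graph is chordal. On every other graph, and for every $\delta>0$, a single environment with a fraction $\delta$ of incomplete examples destabilizes all of these rules. It has many-valued variables and impossible patterns, but for rules that are smooth up to the boundary it can be made strictly positive.

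Labeling each input as observed or inferred removes the obstruction on every graph. If each clique is sometimes observed, a local rule with matched initial weights and no sleep phase converges almost surely to exact answers for the queries that the environment poses.

## Significance statement

Much neural activity reflects what the brain has inferred rather than what it has observed. Does a synapse need to know the difference? One might expect that it does not, provided that most of its input is genuine. Within a general model of modular sampling networks, we show that this expectation can be guaranteed only if every long cycle in the wiring has a shortcut. For other wirings, no local rule that is correct on complete examples provides the guarantee, whereas a rule that knows the source of its inputs can learn even from fragments.

## Introduction

Stochastic networks of spiking neurons can represent a distribution through their activity, and answer queries by sampling while some neurons are clamped (Buesing et al., 2011; Pecevski et al., 2011). Pecevski and Maass (2016) showed how such a network can arise through spike-timing-dependent plasticity (STDP) and intrinsic plasticity. Each variable has its own module, which learns how that variable depends on its Markov blanket. Unlike a Boltzmann machine (Ackley et al., 1985), the network needs neither symmetric weights nor a sleep phase.

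Their theory keeps learning and inference apart. During learning all variables are supplied, including causes such as the reflectance and shape of an object. During inference plasticity is switched off. An organism, however, has to learn from the same incomplete experiences that it is interpreting. The inputs of one module are then partly the guesses of other modules, and the learning problems are no longer independent.

Expectation Maximization (EM) suggests that this is harmless, since it also learns from its own completions (Dempster et al., 1977). But EM refits the entire model, whereas a module sees only its neighborhood. We ask whether *any* rule that is local in this sense, and correct on complete examples, can be trusted with the network's own inferences.

We show that the answer is determined by the wiring graph. A graph is *chordal* if every cycle of length at least four has a chord. On chordal graphs, classical results supply a locally stable rule. Our main result is the converse: one chordless cycle rules out a stability guarantee for every such rule, however rare the incomplete examples are. We then show that one additional bit per input suffices on every graph, provided that each clique is sometimes observed and the initial weights are matched. Throughout, gaps are independent of the values and inference runs to equilibrium.

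## Results

### A network that learns from its own completions

We consider discrete variables $\mathbf y=(y^1,\dots,y^K)$ and a wiring graph $G$. Module $k$ receives the variables in the set $B(k)$ of its neighbors, and resamples $y^k$ from a table $\theta^k(y^k\mid \mathbf y^{B(k)})$. Examples come from a distribution $p^*$ that factorizes over the cliques of $G$. In each example a random set of variables is missing. The network clamps the others and samples the missing ones, and plasticity acts on the completed pattern.

A *local rule* may be any procedure that turns the statistics of the patterns on $N(k)=B(k)\cup\{k\}$ into a table. It may discount or discard the examples in which the module's own variable was inferred. It is not told which of its *inputs* were inferred. We call the rule *sound* if complete examples from any distribution that factorizes over $G$ lead it to the correct table.

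The simplest sound rule is the *table rule*, which adopts the conditional frequencies that it sees. A module of Pecevski and Maass (2016) implements the table rule whenever it fits its input distribution exactly.

Under every sound rule the correct network is an equilibrium, because correct completions have the same distribution as complete examples. The question is whether this equilibrium is stable.

### Chordal wiring is necessary and sufficient for a stability guarantee

If $G$ is chordal, the maximization step of EM can be split among the modules. The resulting rule is locally stable whenever each clique is sometimes observed, even if no example is complete (Theorem 1 in Methods).

If $G$ is not chordal, then for every $\delta>0$ there is an environment in which all sound local rules are unstable (Theorem 2). Only a fraction $\delta$ of its examples are incomplete, and none lacks more than two variables. When learning proceeds in rounds, arbitrarily small errors can grow until the network regards an almost certain event as almost impossible.

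The equilibrium is also unstable for smooth online versions of these rules, whatever their time constants and internal variables. This includes the averaged STDP dynamics of Pecevski and Maass at exact fits of full rank (Corollary 1).

The instability can be obtained with $O(\delta^{-2})$ values per variable. With binary variables, the fraction of incomplete examples that the table rule tolerates on all networks of size $K$ is $2^{-\Theta(K)}$ (Theorem 3).

### Example: a ratchet that is driven by inference

Consider four variables on the cycle $a-b-z-w-a$. Let $L$ be a multiple of 4. Let $\chi_b=1$ for $b\le L/2$ and $\chi_b=-1$ otherwise, and put

$$\omega_a=\frac12+\frac{(-1)^a}{4},\qquad \rho_b=\frac12+\frac{(-1)^b}{8}+\frac{\chi_b}{4}. \tag{1}$$

An example is generated in four steps:

1. Draw $b$ uniformly from $\{1,\dots,L\}$.
2. Draw $a$ uniformly from $\{b-1,b\}$.
3. Set $z=1$ with probability $\rho_b$, and $z=0$ otherwise.
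4. Set $w$ to the erasure symbol "?" with probability $\omega_a$, and $w=z$ otherwise.

The resulting distribution factorizes over the four edges:

$$p^*=\frac{\mathbf 1\{a\in\{b-1,b\}\}}{2L}\cdot\rho_b^z(1-\rho_b)^{1-z}\cdot\mathbf 1\{w\in\{z,?\}\}\cdot\omega_a^{\mathbf 1\{w=?\}}(1-\omega_a)^{\mathbf 1\{w\ne ?\}}. \tag{2}$$

With probability $\delta/2$ the pair $(a,b)$ is missing, and with probability $\delta/2$ the variable $z$ is missing. All other examples are complete.

Suppose that the module for $z$ slightly favors $z=1$ when $w$ is erased. The module for $b$ cannot see $w$. It registers the distortion as a preference between adjacent values of $b$, with a strength proportional to $\omega_a$. These preferences alternate in direction, because $\rho_b$ zigzags. But the upward ones are three times as strong as the downward ones, so over $L$ steps they add up to a large bias.

When $b$ is inferred, it is now too large. Examples with $z=1$ are thereby moved to values of $b$ at which $z=1$ should be rare, and the module for $z$ raises its estimate further. The gain of this loop is of order $\delta^2L$.

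No sound rule can avoid this. The statistics that each of the three modules receives are, at all times, exactly those of complete examples from some other distribution that factorizes over the same graph. Soundness therefore forces the module to accept them.

### Source labels enable learning from fragments on every graph

Suppose now that each input carries a label, observed or inferred. For each of its maximal cliques $C$, a module can then record the frequency $\hat s_C(x)$ of each pattern $x$ among the examples in which $C$ was entirely observed. It uses these frequencies as set points. After each completed pattern $\mathbf y$ it updates a weight for $x$ by

$$\Delta\varphi_C(x)=\eta\,\big(\hat s_C(x)-\mathbf 1\{\mathbf y^C=x\}\big), \tag{3}$$

and it samples from $\theta^k\propto\exp\sum_{C\ni k}\varphi_C(\mathbf y^C)$. Modules that share a clique keep separate copies of its weights. These copies remain equal if they start equal, for example at zero.

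This homeostatic rule descends a convex objective. If each maximal clique is sometimes observed, its error on the queries posed by the environment tends to zero almost surely (Theorem 4). It needs no free-running phase, and no module ever has to observe its entire blanket.

## Discussion

We have characterized the wirings on which a sound local rule without source labels can be guaranteed stable. One could try to meet the condition by adding connections, but this can be expensive. Every chordal graph that contains an $n\times n$ grid, $n\ge2$, has a clique with more than $n$ vertices, so unrestricted tables for it have exponential size. Source labels require one bit per input.

### Related work

The architecture is a dependency network (Heckerman et al., 2000). Takabatake and Akaho (2021) studied its stationary distribution, and Mizrahi et al. (2014) studied local estimation of Markov random fields from complete data. Iterated imputation by separate regressions has been analyzed for particular procedures. Liu et al. (2014) give sufficient conditions for consistency, and a recent preprint (arXiv:2612.49031) treats population convergence when each variable is regressed nonparametrically on all others. Bertrand et al. (2024) prove local stability of maximum likelihood retraining on a model's own samples when the share of real data is large enough. Theorem 2 differs from these results in that it concerns all sound local rules at once.

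The positive half of Theorem 1 is essentially classical. It combines the junction tree formula with the local theory of EM (Dempster et al., 1977; Lauritzen, 1995, 1996). The role of acyclicity in passing from local to global information goes back to Vorob'ev (1962). To our knowledge, the converse is new.

Its proof borrows several ideas. The indistinguishability argument is in the spirit of the impossibility theorem for uncoupled game dynamics (Hart and Mas-Colell, 2003). The ratchet resembles Parrondo's games (Harmer and Abbott, 1999), and the determinant test for online rules is familiar from decentralized control (Niederlinski, 1971). Rule (3) combines stochastic approximation for Gibbs fields (Younes, 1989) and conditional composite likelihood (Asuncion et al., 2010) with moments estimated from the available cases.

### Predictions and questions for further research

The results suggest that recurrent circuits which remain plastic during inference should treat observed and inferred presynaptic activity differently. This would give reality monitoring (Johnson and Raye, 1981) a function at the level of plasticity. Rule (3) proposes one form of the difference: observed patterns raise their own set points, whereas inferred patterns only incur depression.

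Theorem 2 is a worst-case statement, and it does not describe the eventual fate of the unstable network. It does not cover modules that obtain information from beyond their neighborhood, for example through shared weights. Nor does it cover rules that are correct only for a known directed model, for which local learning with hidden variables is available (Neal, 1992). It remains open whether some larger bounded field of view suffices on all graphs.

### Summary

For modules that must be able to learn every distribution that their wiring supports, unlabeled inferences can be guaranteed safe only on chordal graphs. With source labels, observations of the individual cliques suffice on every graph.

## Methods

### Definitions and assumptions

**Environments.** A *target* is a distribution $p^*$ on a finite product set that is a product of nonnegative functions on the cliques of $G$. Its support is $\Omega$, and $p_A$ denotes the marginal of a distribution $p$ on a set $A$ of variables. The set $M$ of missing variables has law $\mu$ and is independent of the example. Its complement is $O$.

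We call $(p^*,\mu)$ an *environment* if two conditions hold. Each variable is observed with positive probability. Whenever $\mu(M)>0$, each nonempty set $\{\mathbf y\in\Omega:\mathbf y^O=e\}$ is connected under changes of single variables.

**Inference.** A network $\theta$ consists of the tables of the variables that are sometimes missing, with one row for each context that occurs in $\Omega$. The other tables are never used. The correct network $\theta^*$ consists of the conditionals of $p^*$. Let $\Theta$ be the set of networks with the same zeros as $\theta^*$. For a strictly positive target, $\Theta$ contains all networks near $\theta^*$.

Given $\mathbf y^O$, the network repeatedly resamples a uniformly chosen variable in $M$. For $\theta\in\Theta$ this chain stays in $\Omega$ and is irreducible. Its stationary law $\pi_\theta(\cdot\mid\mathbf y^O)$ is smooth in $\theta$. Completed patterns have the distributions

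$$q_M(\mathbf y)=p^*(\mathbf y^O)\,\pi_\theta(\mathbf y^M\mid\mathbf y^O),\qquad q(\theta)=\sum_M\mu(M)\,q_M .$$

**Local rules.** A local rule assigns to each module a gate $\gamma_k\in[0,1]$ and a map $\Phi_k$ from distributions of $\mathbf y^{N(k)}$ to tables. These may depend on $G$, on $k$, and on the value sets of the variables in $N(k)$. No continuity is assumed.

The input $m^k(\theta)$ of module $k$ is the marginal on $N(k)$ of a mixture of the $q_M$. The mixture weights are proportional to $\gamma_k\mu(M)$ if $k\in M$, and to $\mu(M)$ otherwise. The rule is *ungated* if all $\gamma_k=1$.

The rule is *sound* if $\Phi_k(p_{N(k)})=p(y^k\mid\mathbf y^{B(k)})$ for every target $p$, on every choice of value sets, in all contexts of positive probability.

One *round* of learning is the map $F(\theta)=(\Phi_k(m^k(\theta)))_k$. The rule is *stable* in an environment if $\theta^*$ is a locally asymptotically stable fixed point of $F$ on $\Theta$.

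**Online rules.** An online module has a state $\sigma^k$ of any finite dimension. Its table $\theta^k(\sigma^k)$ has the same zeros as the correct table, and its averaged dynamics is

$$\dot\sigma^k=\sum_x m^k(x)\,f_k(\sigma^k,x). \tag{4}$$

We assume that $\theta^k$ and $f_k$ are $C^1$. Consider an equilibrium for the input $p^*_{N(k)}$ at which the table is correct. Let $\mathsf A_k$ and $\mathsf B_k$ be the derivatives of the right side of (4) with respect to state and input, for inputs with fixed support. Let $\mathsf C_k$ be the derivative of the table.

The module is a *regular realization* of $\Phi_k$ if $\mathsf A_k$ has no positive real eigenvalue and

$$\mathsf H_k(s):=\mathsf C_k(sI-\mathsf A_k)^{-1}\mathsf B_k\longrightarrow D\Phi_k\qquad(s\downarrow0). \tag{5}$$

By the implicit function theorem, this holds if the module is exponentially stable for fixed input and settles at the table $\Phi_k(m)$ for nearby inputs $m$. Condition (5) also allows redundant parameters.

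### The stability theorems

**Theorem 1.** *For a finite graph $G$ the following are equivalent.*

1. *$G$ is chordal.*
2. *Some sound local rule is stable in every environment in which each maximal clique is entirely observed with positive probability.*
3. *For some $\delta\in(0,1)$, some sound local rule is stable in every environment with $\mu(\emptyset)\ge1-\delta$.*

**Theorem 2.** *Let $G$ be non-chordal, and let $\delta,\varepsilon\in(0,1)$. There is an environment with $\mu(\emptyset)=1-\delta$ and at most two missing variables per example, in which every sound local rule has the following properties.*

1. *$F$ is smooth on $\Theta$, and $DF(\theta^*)$ has a real eigenvalue greater than 1. In particular, the rule is unstable.*
2. *There are a set $M$ with $\mu(M)>0$ and an event $E$ such that $p^*(E\mid\mathbf y^O)\ge1-\varepsilon$ for all possible evidence, while every neighborhood of $\theta^*$ contains a network that after finitely many rounds assigns $E$ probability at most $\varepsilon$ for all possible evidence.*
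3. *For any regular realizations of the maps $\Phi_k$, the coupled dynamics (4) has a positive real eigenvalue at the correct state.*
4. *Suppose that the maps $\Phi_k$ of the sometimes missing variables are $C^1$ near $p^*_{N(k)}$, up to the boundary of the probability simplex, as the table rule is. Then the rule is also unstable for some strictly positive targets arbitrarily close to $p^*$.*

*For statements 1, 3 and 4, $O(\delta^{-2})$ values per variable suffice.*

In Theorem 1, the implication $2\Rightarrow3$ is immediate, and $3\Rightarrow1$ follows from Theorem 2. We first prove $1\Rightarrow2$, and then Theorem 2.

### Proof that chordal networks admit a stable rule

A chordal graph has a junction tree with maximal cliques $C$ and separators $S$, counted with multiplicity. We use two standard facts (Lauritzen, 1996). For every distribution $q$, the function

$$p[q]=\prod_C q_C\Big/\prod_S q_S\qquad(0/0=0)$$

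is a distribution with the same clique marginals as $q$. If $q$ is a target, then $p[q]=q$.

Define an ungated rule by $\Phi_k(m)\propto\prod_{C\ni k}m_C/\prod_{S\ni k}m_S$. It is local because every clique containing $k$ lies in $N(k)$. It is sound by the second fact.

For $\theta\in\Theta$, both $q(\theta)$ and $p[q(\theta)]$ have support $\Omega$, and $F(\theta)$ consists of the conditionals of $p[q(\theta)]$. Composing the two steps of $F$ in the opposite order gives the map

$$q\longmapsto\sum_M\mu(M)\,p^*(\mathbf y^O)\,p[q](\mathbf y^M\mid\mathbf y^O). \tag{6}$$

Its derivative at $p^*$ therefore has the same nonzero eigenvalues as $DF(\theta^*)$.

Let $\mathcal T\subset L^2(p^*)$ consist of the sums of clique functions with mean zero, and let $P$ be the orthogonal projection onto $\mathcal T$. Write $q=p^*(1+h)$. The first-order term of $\log(p[q]/p^*)$ lies in $\mathcal T$ and has the same conditional expectation as $h$ on every clique. Hence it equals $Ph$. The derivative of (6) is thus $\Pi P$, where

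$$\Pi g=g-\sum_M\mu(M)\,\mathbb E[g\mid\mathbf y^O].$$

Its nonzero eigenvalues are those of the self-adjoint operator $P\Pi P$. For $g\in\mathcal T$ we have

$$0\le\langle g,\Pi g\rangle=\|g\|^2-\sum_M\mu(M)\,\big\|\mathbb E[g\mid\mathbf y^O]\big\|^2 .$$

If the last sum vanishes, then $\mathbb E[g\mid\mathbf y^C]=0$ for every maximal clique, because each is sometimes observed. This gives $g\perp\mathcal T$, so $g=0$. All eigenvalues of $DF(\theta^*)$ therefore lie in $[0,1)$. ∎

### All sound rules coincide in the example

Let $a,b,z,w_1,\dots,w_r$, with $r\ge1$, be a chordless cycle of $G$. Use the target (2) with $w_1=\dots=w_r=w$, and give each variable outside the cycle a single value. Let $\mu(\{a,b\})=\mu(\{z\})=\delta/2$ and $\mu(\emptyset)=1-\delta$.

For any possible $(z,w)$, the possible pairs $(a,b)$ form the path

$$(0,1),\ (1,1),\ (1,2),\ (2,2),\ \dots,\ (L,L). \tag{7}$$

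Hence this is an environment.

**Lemma 1.** *Let $k\in\{a,b,z\}$. Every distribution $m$ with the same support as $p^*_{N(k)}$ is the marginal of a target on $G$. Every sound rule therefore agrees with the table rule on such distributions.*

**Proof.** Write $x$ for the variable of module $k$, and $x',x''$ for its neighbors on the cycle. All pairs $(x',x'')$ have positive probability. We first show that

$$m(x\mid x',x'')=f(x,x')\,g(x,x'')/Z(x',x''),$$

where $Z>0$ is the normalizer.

- For $x=b$, take $f=\mathbf 1\{a\in\{b-1,b\}\}$. Define $g(b,z)>0$ recursively, so that $g(j+1,z)/g(j,z)$ equals the odds under $m$ of $b=j+1$ against $b=j$, given $a=j$ and $z$.
- For $x=a$, take the same $f$. Define $g(a,w)>0$ so that $g(j,w)/g(j-1,w)$ equals the odds of $a=j$ against $a=j-1$, given $b=j$ and $w$.
- For $x=z$, take $f=\mathbf 1\{w\in\{z,?\}\}$ and $g(z,b)=m(z\mid b,w={?})$.

Now consider the arc of the cycle from $x'$ to $x''$ that avoids $k$. It has at least one interior vertex, and none of these is in $N(k)$, since the cycle is chordless. Give the interior vertices the value set of $x'$, and force them to equal $x'$ by indicator factors. Put the factor $m(x',x'')/Z(x',x'')$ on the last edge of the arc. Together with $f$ and $g$, these factors define a target with marginal $m$. ∎

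For $\theta\in\Theta$, the inputs $m^k(\theta)$ have the support required by the lemma. Thus $F$ maps $\Theta$ smoothly into itself, and it depends on the rule only through the gates.

### Deriving the learning map and its spectrum

We parametrize $\Theta$ by the deviations of the log-odds from their correct values:

- $\kappa_w(j)$ for $a=j$ against $a=j-1$, given $b=j$ and $w$;
- $\alpha_z(j)$ for $b=j+1$ against $b=j$, given $a=j$ and $z$, where $1\le j<L$;
- $\beta(b)$ for $z=1$ against $z=0$, given $b$ and $w={?}$.

Number the modules for $a,b,z$ by $i=0,1,2$. In the input of module $i$, let $u_i$ be the weight of the examples in which its own variable is missing, and $v_i$ the weight of the other incomplete examples. For all gates,

$$u_i\ge0,\qquad v_i\ge\delta/2,\qquad u_i+v_i<1. \tag{8}$$

A chain on the path (7) is reversible, so its stationary odds on each edge are those of the tables. In particular, the conditional of $a$ under $q_{\{a,b\}}$ is the current table for $a$. The other examples have the correct distribution on $(a,b,w)$. It follows that $\kappa=0$ is invariant, and that $\kappa'=u_0\kappa$ to first order, where a prime denotes the value after one round. The Jacobian is therefore block triangular, and we set $\kappa=0$.

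Since $\omega_{b-1}+\omega_b=1$, the event $\{w={?}\}$ is independent of $(b,z)$ under $p^*$. Put $A_z(b)=\sum_{j<b}\alpha_z(j)$. Then $q_{\{a,b\}}=p^*\,r_z(b)$ and $q_{\{z\}}=p^*\,(1+\mathbf 1\{w={?}\}\,t_z(b))$, where

$$r_z(b)=\frac{e^{A_z(b)}}{\mathbb E[e^{A_z}\mid z]},\qquad t_z(b)=\frac{e^{z\beta(b)}}{1-\rho_b+\rho_be^{\beta(b)}}-1 .$$

All expectations here are under $p^*$. Marginalizing to the two neighborhoods gives the exact learning map:

$$\begin{aligned}
\alpha'_z(j)&=\log\frac{1+u_1(r_z(j+1)-1)+v_1\omega_j\,t_z(j+1)}{1+u_1(r_z(j)-1)+v_1\omega_j\,t_z(j)},\\[4pt]
\beta'(b)&=\log\frac{1+v_2(r_1(b)-1)+u_2\,t_1(b)}{1+v_2(r_0(b)-1)+u_2\,t_0(b)}.
\end{aligned} \tag{9}$$

To first order, $r_z-1=A_z-\mathbb E[A_z\mid z]$ and $t_z(b)=(z-\rho_b)\beta(b)$. The linearization of (9) is therefore

$$\alpha'=u_1\alpha+v_1U\beta,\qquad\beta'=u_2\beta+v_2V\alpha,$$

where

$$\begin{aligned}
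(U\beta)_z(j)&=\omega_j\big[(z-\rho_{j+1})\beta(j+1)-(z-\rho_j)\beta(j)\big],\\
(V\alpha)(b)&=A_1(b)-A_0(b)-\mathbb E[A_1\mid z=1]+\mathbb E[A_0\mid z=0].
\end{aligned}$$

**Lemma 2.** *The eigenvalues of $VU$ are $\omega_1,\dots,\omega_{L-1}$ and $\Lambda=(L+13)/64$. The constant function $\mathbf 1$ is an eigenvector for $\Lambda$.*

**Proof.** The definitions give

$$(VU\beta)(j+1)-(VU\beta)(j)=\omega_j\,\big(\beta(j+1)-\beta(j)\big).$$

So $VU$ preserves the constants, and modulo constants it has the eigenvalues $\omega_j$.

For $\alpha=U\mathbf 1$, both $A_0$ and $A_1$ equal

$$\Psi(b)=-\sum_{j<b}\omega_j(\rho_{j+1}-\rho_j).$$

By (1), the increment $\Psi(j+1)-\Psi(j)$ is $-1/16$ for odd $j$ and $3/16$ for even $j$, with an additional $3/8$ at $j=L/2$. Hence

$$\Psi(b)=\frac b{16}+O(1),\qquad \mathbb E[(-1)^b\Psi]=-\frac1{32},\qquad \Psi\!\left(b+\frac L2\right)-\Psi(b)=\frac L{32}+\frac38\quad\left(b\le \frac L2\right).$$

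Since $p^*(z=1)=1/2$, the remaining eigenvalue is

$$\mathbb E[\Psi\mid z=0]-\mathbb E[\Psi\mid z=1]=-4\,\mathbb E\big[(\rho_b-\tfrac12)\Psi\big]=\frac1{64}+\frac12\left(\frac L{32}+\frac38\right)=\Lambda.\qquad∎$$

**Proof of statement 1.** Let $L\ge256/\delta^2$, and let $\lambda$ be the larger root of $(\lambda-u_1)(\lambda-u_2)=v_1v_2\Lambda$. By (8),

$$1\le\frac{\delta\sqrt L}{16}<\lambda\le1+\sqrt\Lambda. \tag{10}$$

Substitution shows that

$$\xi=\frac1L\left(U\mathbf 1,\ \frac{\lambda-u_1}{v_1}\mathbf 1\right)$$

is an eigenvector of $DF(\theta^*)$ with eigenvalue $\lambda$. ∎

We also need the sign of a determinant. By a Schur complement and Lemma 2, $\det(I-DF(\theta^*))$ is a positive multiple of

$$\big[(1-u_1)(1-u_2)-v_1v_2\Lambda\big]\prod_{j=1}^{L-1}\big[(1-u_1)(1-u_2)-v_1v_2\omega_j\big].$$

The first factor is negative because $v_1v_2\Lambda>1$. The others are positive by (8). Therefore

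$$\det(I-DF(\theta^*))<0. \tag{11}$$

### Proof that small errors grow into wrong posteriors

We prove statement 2. For $x=(\alpha,\beta)$ put $\|x\|=\max(L\|\alpha\|_\infty,\sqrt L\,\|\beta\|_\infty)$, and write $J$ for the linearization of (9). By (8) and (10), $\|\xi\|\le c$ for a constant $c=c(\delta)$.

We claim that for every $R$ there is $c_1>0$ such that, for all large $L$ and all gates,

$$\|Jx\|\le5\sqrt L\,\|x\|\quad\text{for all }x,\qquad \|F(x)-Jx\|\le c_1\sqrt L\,\|x\|^2\quad\text{for }\|x\|\le R. \tag{12}$$

The first bound follows from $\|U\beta\|_\infty\le2\|\beta\|_\infty$ and $\|V\alpha\|_\infty\le4L\|\alpha\|_\infty$.

For the second, put $n=\|x\|\le R$, and let implied constants depend on $R$. We have $|A_z|\le n$, so $r_z\ge e^{-2R}$, and $r_z-1$ differs from its linear part by $O(n^2)$. Also $t_z=O(n/\sqrt L)$, with nonlinear part $O(n^2/L)$. For large $L$ all numerators and denominators in (9) are at least $e^{-2R}/2$. The nonlinear part of $\beta'$ is thus $O(n^2)$.

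For $\alpha'$, put $X_j=1+u_1(r_z(j)-1)$. Since $r_z(j+1)=r_z(j)e^{\alpha_z(j)}$,

$$\log(X_{j+1}/X_j)=u_1\alpha_z(j)+O(n^2/L).$$

For $i\in\{j,j+1\}$ we also have

$$\log\big(1+v_1\omega_jt_z(i)/X_i\big)=v_1\omega_j(z-\rho_i)\beta(i)+O(n^2/\sqrt L).$$

So the nonlinear part of $\alpha'$ is $O(n^2/\sqrt L)$, which proves (12).

Fix $\bar s>0$, and put $R=2c\bar s$ and $c_2=1280\,c_1c^2/\delta^2$. For any integer $T\ge0$, let $s_t=\bar s\lambda^{t-T}$ and $x_t=F^t(s_0\xi)$. We show by induction that

$$\|x_t-s_t\xi\|\le c_2s_t^2/\sqrt L\qquad(0\le t\le T),$$

provided that $L$ exceeds a bound independent of $T$ and of the gates. The case $t=0$ is trivial. If the claim holds at $t<T$, then for large $L$ we have $\|x_t\|\le2cs_t\le R$. By (12) and (10),

$$\|x_{t+1}-s_{t+1}\xi\|\le\big(5c_2+4c_1c^2\sqrt L\big)s_t^2\le\frac{5c_1c^2\sqrt L}{\lambda^2}\,s_{t+1}^2\le\frac{c_2s_{t+1}^2}{\sqrt L}.$$

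At time $T$ we therefore have $A_z(b)=\bar s\,b/(16L)+o(1)$ as $L\to\infty$, uniformly in $b$, $z$, $T$ and the gates.

Take $M=\{a,b\}$ and $E=\{b\le(1-\varepsilon/2)L\}$. Since $1/(4L)\le p^*(b\mid z,w)\le7/(4L)$, the true posterior of $E$ is at least $1-\varepsilon$ for large $L$. The network multiplies the true posterior by $e^{A_z(b)}$ and renormalizes. Comparing $E$ with $\{b\ge(1-\varepsilon/4)L\}$ shows that it assigns $E$ probability at most

$$\frac{16}{\varepsilon}\exp\left(-\frac{\bar s\varepsilon}{64}+o(1)\right).$$

Choose first $\bar s$ and then $L$ so that this is at most $\varepsilon$. Finally, the initial network $s_0\xi$ tends to $\theta^*$ as $T\to\infty$. ∎

These initial tables are the conditionals of a single target, obtained by multiplying $p^*$ by a function of $b$ and a function of $(z,w)$. So starting with mutually consistent modules does not prevent the instability.

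### Online rules and strictly positive targets

**Proof of statement 3.** Only the modules for $a,b,z$ feed back into the completed patterns. Collect their matrices into block diagonal matrices $\mathsf A,\mathsf B,\mathsf C,\mathsf H(s)$. Let $\mathsf N$ be the derivative of $\theta\mapsto(m^k(\theta))_k$ at $\theta^*$. The coupled Jacobian is $\mathsf A+\mathsf{BNC}$, and for $s>0$,

$$\det(sI-\mathsf A-\mathsf{BNC})=\det(sI-\mathsf A)\,\det(I-\mathsf H(s)\mathsf N).$$

The last factor is continuous on $(0,\infty)$ and tends to 1 as $s\to\infty$. By (5) and (11), its limit as $s\downarrow0$ is negative. It therefore has a positive zero. ∎

**Proof of statement 4.** Replace the zeros in the factors of $p^*$ by $\tau>0$ and normalize, obtaining a strictly positive target $p^\tau$. All contexts of $a,b,z$ have positive probability under $p^*$. Hence the correct tables $\theta^\tau$ tend to $\theta^*$, and the table rule is smooth near the three input distributions.

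At $\theta^*$, a single update moves any pair $(a,b)$ onto the path (7), whatever the evidence. The clamped chains thus have unique stationary laws on the full state space, and these laws are smooth in the tables near $\theta^*$. Consequently the derivative of $F$ on the space of all tables is continuous in $(\theta,p)$ near $(\theta^*,p^*)$.

At $(\theta^*,p^*)$ this derivative has the eigenvalue $\lambda$, because $\Theta$ is invariant. For small $\tau$, the derivative at the fixed point $\theta^\tau$ therefore has an eigenvalue of modulus greater than 1. This completes the proofs of Theorems 2 and 1. ∎

**Corollary 1.** *Consider the example with $L\ge256/\delta^2$.*

1. *Let the modules be those of Pecevski and Maass (2016), without clipping, and with the weights that encode probability zero fixed at $-\infty$. Suppose that each fits $p^*_{N(k)}$ exactly, and that the derivative of its mixture distribution with respect to its normalized parameters is onto the zero-sum functions on the support. Then this equilibrium of averaged STDP and intrinsic plasticity is linearly unstable.*
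2. *Let the modules apply the ungated table rule to the counts of all completed patterns so far, starting from counts that are positive exactly on $\Omega$. Then the tables converge to $\theta^*$ with probability zero.*

The rank condition holds, for example, if each possible local pattern has a hidden neuron tuned to that pattern alone.

**Proof.** (1) Let $m_\sigma$ be the mixture represented by a module. The manifold of normalized parameters is invariant. On it, the averaged plasticity is a gradient ascent

$$\dot\sigma=\Gamma(\sigma)\,\nabla\sum_x m(x)\log m_\sigma(x)$$

with symmetric positive definite $\Gamma$ (Pecevski and Maass, 2016, equations 51, 53, 67, 68 and 70).

Let $D$ be the derivative of $m_\sigma$ at the exact fit, and let $W=\operatorname{diag}(1/p^*_{N(k)})$. Then $\mathsf B_k=\Gamma D^\top W$ and $\mathsf A_k=-\mathsf B_kD$, whose eigenvalues are real and nonpositive. By the rank condition, $Q=D\mathsf B_k$ is positive definite on the zero-sum functions, in the inner product given by $W$. Hence

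$$D(sI-\mathsf A_k)^{-1}\mathsf B_k=(sI+Q)^{-1}Q\longrightarrow I\qquad(s\downarrow0).$$

The module's table is the conditional of $m_\sigma$. So the module is a regular realization of the table rule, and statement 3 of Theorem 2 applies.

(2) The normalized counts $\hat q_n$ form a stochastic approximation with steps of order $1/n$ and mean field $q(\theta(\hat q))-\hat q$. Its derivative at $p^*$ has the eigenvalue $\lambda-1>0$.

By Theorem 1 of Pemantle (1990), such a process converges with probability zero to a linearly unstable zero of a $C^2$ mean field, provided that the noise satisfies two conditions near that zero. It must be bounded, and the expected positive part of its component in every unit tangent direction must be bounded below. Both hold here, since near $p^*$ every pattern in $\Omega$ has probability bounded away from zero.

Convergence of the tables to $\theta^*$ would imply $\hat q_n\to p^*$, by the martingale law of large numbers. ∎

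### The tolerable fraction of incomplete examples for binary variables

**Theorem 3.** *Consider the ungated table rule with $K$ binary variables. On every graph it is stable in every environment with $1-\mu(\emptyset)\le2^{-K-2}$. For $K\ge25$ there are a graph and an environment with $1-\mu(\emptyset)=2^{6-K/4}$ in which it is unstable.*

**Proof.** Put $\delta=1-\mu(\emptyset)$. Let $d(\theta)$ be the largest absolute log-ratio between corresponding nonzero entries of $\theta$ and $\theta^*$.

The Markov chain tree theorem states that the stationary probability of a state is proportional to the sum, over spanning trees directed toward that state, of the products of their transition probabilities (Anantharam and Tsoucas, 1989). Each tree has at most $n=2^K-1$ edges. As in O'Cinneide (1993), it follows that $|\log(\pi_\theta/\pi_{\theta^*})|\le2n\,d(\theta)$.

Thus $q(\theta)/p^*$ lies between $1-\delta+\delta e^{-2nd(\theta)}$ and $1-\delta+\delta e^{2nd(\theta)}$. Passing to conditionals gives

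$$d(F(\theta))\le4n\delta\,d(\theta)+O(d(\theta)^2).$$

If $\delta\le2^{-K-2}$, then $4n\delta<1$, which proves stability.

For the second claim, let $\ell=\lfloor(K-3)/2\rfloor$ and $L=2^{\ell-1}$. Encode each of $a$ and $b$ by $\ell$ bits in a Gray code, so that consecutive values differ in exactly one bit. Encode $z$ by one bit and $w$ by two. Make each of the four groups a clique, and join consecutive groups completely. A leftover variable is isolated and always observed. The bits of a group are missing together.

Each edge of the path (7) is now a change of one bit, whose module sees the same variables as the original module did. In all other contexts the bits of $a$ and $b$ are determined. The coordinates $\kappa,\alpha,\beta$, the stationary laws, and the map (9) are therefore unchanged. For $\delta=2^{6-K/4}$ we have $L\ge2^{K/2-3}\ge256/\delta^2$, so (10) applies. ∎

### Proof of convergence with source labels

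Let $\mathbf s(\mathbf y)$ be the vector of indicators $\mathbf 1\{\mathbf y^C=x\}$, over all maximal cliques $C$ and all their patterns $x$. Let $p_\varphi\propto\exp\langle\varphi,\mathbf s\rangle$. With equal copies of the weights, the tables in rule (3) are the conditionals of the positive distribution $p_\varphi$. Inference thus samples from $p_\varphi(\cdot\mid\mathbf y^O)$. Its average error is

$$\mathcal R(\varphi)=\sum_M\mu(M)\,\mathbb E_{p^*}\,D_{KL}\big(p^*(\cdot\mid\mathbf y^O)\,\|\,p_\varphi(\cdot\mid\mathbf y^O)\big).$$

**Theorem 4.** *Let $G$ be any graph and $p^*$ any target. Suppose that examples are independent, and that each maximal clique is entirely observed with positive probability. Run (3) with $\eta_n=n^{-\nu}$, where $1/2<\nu\le1$, from any weights whose copies agree. Compute the set points from the earlier examples, taking them uniform before the first observation. Then $\mathcal R(\varphi_n)\to0$ almost surely.*

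*If in addition $p^*$ is strictly positive and every variable is sometimes missing, then $p_{\varphi_n}\to p^*$ almost surely, so the answers to all queries converge to the correct ones.*

**Proof.** We use the theorem of Robbins and Siegmund (1971). Suppose that nonnegative adapted sequences satisfy

$$\mathbb E_nX_{n+1}\le(1+a_n)X_n+b_n-d_n,$$

where $\mathbb E_n$ conditions on the past and $\sum(a_n+b_n)<\infty$ almost surely. Then almost surely $X_n$ converges and $\sum d_n<\infty$.

Let $c$ be the number of maximal cliques, and let $\mathbf s^*=\mathbb E_{p^*}\mathbf s$. Up to an affine term, $\mathcal R$ is an average of conditional log-partition functions. It is therefore convex, with

$$\nabla\mathcal R=\mathbb E_q\mathbf s-\mathbf s^*,$$

where $q$ is the law of the completed patterns. We have $\|\nabla\mathcal R\|^2\le2c$. The Hessian is an average of covariance matrices of $\mathbf s$, so its norm is at most $c$. Moreover $\inf\mathcal R=0$, because $\mathcal R(\varphi)\le D_{KL}(p^*\|p_\varphi)$ and the zeros in the factors of $p^*$ can be replaced by arbitrarily small positive numbers.

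Rule (3) reads $\varphi_{n+1}=\varphi_n-\eta_n\mathbf g_n$, where

$$\|\mathbf g_n\|^2\le2c,\qquad\mathbb E_n\mathbf g_n=\nabla\mathcal R(\varphi_n)+\mathbf s^*-\hat{\mathbf s}_n .$$

The set points use only observed values, and the gaps are independent of the values. By Hoeffding's inequality, $e_n=\|\hat{\mathbf s}_n-\mathbf s^*\|=O(\sqrt{\log n/n})$ almost surely. Hence $\sum\eta_ne_n<\infty$.

Taylor's formula gives

$$\mathbb E_n\mathcal R(\varphi_{n+1})\le\mathcal R(\varphi_n)+\sqrt{2c}\,\eta_ne_n+c^2\eta_n^2,$$

so $\mathcal R(\varphi_n)$ converges almost surely.

To identify the limit, fix $\varepsilon>0$ and choose $\varphi^\circ$ with $\mathcal R(\varphi^\circ)\le\varepsilon$. Put $X_n=\|\varphi_n-\varphi^\circ\|^2$. Convexity and $2\sqrt{X_n}\le1+X_n$ give

$$\mathbb E_nX_{n+1}\le(1+\eta_ne_n)X_n+\eta_ne_n+2c\eta_n^2-2\eta_n\big(\mathcal R(\varphi_n)-\varepsilon\big).$$

Start at any time $n_0$, and stop the process when first $\mathcal R(\varphi_n)<2\varepsilon$. The Robbins–Siegmund theorem applies to the stopped process. On the event that it never stops, we would obtain $\sum\eta_n<\infty$, which is false. Thus $\liminf\mathcal R(\varphi_n)\le2\varepsilon$ almost surely. Since $\varepsilon$ is arbitrary, the limit is zero.

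Under the additional assumptions, $\mathcal R(\varphi_n)\to0$ implies convergence of every single-variable conditional in every context. These conditionals determine the probability ratios of all patterns that differ in one variable, and hence the joint distribution. ∎
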